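\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\allowdisplaybreaks

\begin{document}
\title{The Gaussian Relay Channel with Strictly Causal State and Message
Cooperation Only Is a Limit of Z-Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian relay channel of Li, Simeone and Yener is considered, in which
the destination is impaired by noise and by an additive white Gaussian state
that only the relay observes, strictly causally. The source-to-relay
conferencing link has arbitrary capacity, and there is no relay-to-source
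link. The capacity is shown to equal the largest rate of the interfered user
in a Gaussian Z-interference channel with the same conferencing link and no
state, in the limit where the interferer's own link becomes noiseless. The
interferer has the combined power of the relay and the state, and must
sustain the rate that the power of the state alone would support. The proof
rests on a representation result: after an orthogonal transformation, many
independent copies of any random vector of finite power are close in mean
square to a process with i.i.d.\ Gaussian innovations, whose variance is the
entropy power of the vector. For the channel without conferencing, a
single-letter achievable rate follows. It strictly exceeds the noisy network
coding rate of Li, Simeone and Yener whenever the state power is at least
half the sum of the source, relay and noise powers. It is the capacity unless
Gaussian Han--Kobayashi coding with power control is suboptimal for some
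Z-interference channel. An unconditional single-letter formula is not
obtained.
\end{abstract}

\section{Introduction}
Interference that originates outside a network is commonly modeled as a
channel state. A node close to the interferer can measure the state, but only
after it has been transmitted. If the state is independent and identically
distributed (i.i.d.), such strictly causal knowledge says nothing about the
current state symbol. Lapidoth and Steinberg showed that it can nevertheless
enlarge the capacity region of a multiple access channel (MAC)
\cite{LS1,LS2}. Their schemes, and the later ones of \cite{LSYmac,ZS}, send a
compressed description of the past states to the decoder.

Li, Simeone and Yener \cite{LSY} studied a relay that has strictly causal
state information and is connected to the source by conferencing links. In
their Gaussian model the destination receives
\begin{align}\label{eq:model}
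Y_i=X_i+X_{R,i}+S_i+Z_i,
\end{align}
where $S_i$ is the state and $Z_i$ is noise that no node observes. Their best
scheme is based on noisy network coding \cite{NNC}. It attains capacity in
several cases when the noise is absent. With noise, \cite{LSY} identifies the
capacity only when the relay can learn the whole message, and the state
information is then useless. This leaves open what the relay should do with
its knowledge of a noisy channel, and how hard that question is.

A seemingly unrelated problem is the capacity region of the weak Gaussian
Z-interference channel, which has been open since Costa's work
\cite{Costa85}. Its corner points are known (see \cite{PW}). The best known
inner bound is Han--Kobayashi coding \cite{HK} with Gaussian inputs and power
control, which includes Costa's ``noiseberg'' scheme \cite{Costa11}. Whether
this bound is tight is studied in \cite{CNNW,Liu}. For the two-sided
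interference channel, a counterexample was recently reported \cite{twosided}.

In this work, we show that the first problem, without a relay-to-source link,
is exactly a limiting case of the second. The starting point is that the
destination sees the relay and the state only through $U^n=X_R^n+S^n$. Strict
causality has two simple consequences for this vector. Its power is the sum
of the relay and state powers, and its entropy is at least that of the state.
We prove that, as far as capacity is concerned, \emph{there are no other
consequences}. In suitable coordinates, the relay can turn the state into an
approximation of any signal that meets these two constraints, including the
codebook of an interfering user.

The tool is a representation of arbitrary random vectors by processes with
i.i.d.\ Gaussian innovations. For Gaussian vectors it reduces to the
geometric mean decomposition \cite{GMD}. Orthogonal transformations were used
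in \cite{SA} to make marginal distributions Gaussian, and conditional central
limit theorems for random projections appear in \cite{Reeves}. Here we need
the distributions given the \emph{entire past} to be close to Gaussian, all
with \emph{one common variance}. Our proof repeatedly combines two
independent copies of a process, as in channel polarization \cite{Arikan} and
in the rotation argument of \cite{GN}. It ends with a characterization of the
Gaussian law of the kind found in \cite{KLR}.

Section~\ref{sec:model} defines the two channels. Section~\ref{sec:scheme}
presents the coding scheme and a matching multi-letter upper bound.
Section~\ref{sec:equiv} proves the equivalence. Section~\ref{sec:special}
derives single-letter consequences for the channel without cooperation.
Section~\ref{sec:network} treats networks with independent states, and
Section~\ref{sec:conclusion} concludes.

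Logarithms are natural, and $\cC(x)=\frac12\log(1+x)$. We write $x^i$ for
$(x_1,\ldots,x_i)$ and $\|\cdot\|$ for the Euclidean norm. The entropy power
of a random vector $U\in\mathbb{R}^m$ given $T$ is
\begin{align}
\nu(U|T)=\frac{1}{2\pi e}\exp\Big(\frac2m h(U|T)\Big),
\end{align}
which is zero if $h(U|T)=-\infty$. Noise vectors are white, Gaussian and
independent of all other variables.

\section{System Model}\label{sec:model}
The relay channel is \eqref{eq:model}, where $S_i\sim\cN(0,P_S)$ and
$Z_i\sim\cN(0,N_0)$ are independent i.i.d.\ sequences. Unless stated
otherwise, $P,P_R,P_S,N_0>0$ and $C_{SR}\ge0$. The following is the model of
\cite[Sec.~VI]{LSY} with relay-to-source capacity $C_{RS}=0$.

\begin{definition}
Let $W$ be uniform on $[1:e^{nR}]$. A code of length $n$ consists of a
conferencing message $T=T(W)$ that takes at most $e^{nC_{SR}}$ values, a
source codeword $X^n(W)$, relay inputs $X_{R,i}=f_{R,i}(T,S^{i-1})$, and a
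decoder that observes $Y^n$. The inputs satisfy $\E\|X^n\|^2\le nP$ and
$\E\|X_R^n\|^2\le nP_R$. The capacity $C^G$ is the supremum of the rates at
which the average error probability can be made to vanish.
\end{definition}

We write $C^G(P_R,P_S,N_0)$ when these three parameters vary. The second
channel has no state and no relay.

\begin{definition}\label{def:Z}
For $0<\sigma^2<N_0$, the associated Z-interference channel is
\begin{align}\label{eq:Z}
Y_i=X_i+U_i+Z_i,\qquad Y_{1,i}=U_i+Z_{1,i},
\end{align}
where $Z_i\sim\cN(0,N_0)$ and $Z_{1,i}\sim\cN(0,\sigma^2)$. The source has
power $P$ and sends $W$ to the receiver that observes $Y^n$. An interferer
has power $P_R+P_S$ and sends an independent message $W_1$ to the receiver
that observes $Y_1^n$. Its codeword $U^n$ is a function of $W_1$ and of a
conferencing message $T(W)$ that takes at most $e^{nC_{SR}}$ values. We denote
by $C^Z(\sigma^2)$ the largest source rate in the capacity region when the
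rate of $W_1$ is $\cC(P_S/\sigma^2)$.
\end{definition}

Thus the interferer needs power $P_S$ for its own rate, and may use the
surplus $P_R$ to make its signal less harmful. For $C_{SR}=0$, \eqref{eq:Z}
is the ordinary weak Gaussian Z-interference channel.

\section{Achievable Scheme and Upper Bound}\label{sec:scheme}
In this section, we first identify the signals that the relay can imitate. We
then characterize the capacity by an expression that involves neither a state
sequence nor causality.

\subsection{Signals with Gaussian Innovations}
\begin{proposition}\label{prop:innov}
Let $T$ take finitely many values, let $U\in\mathbb{R}^m$ satisfy
$\E\|U\|^2<\infty$, and put $\nu=\nu(U|T)$. Let $(T_j,U_j)$, $j\ge1$, be
independent copies of $(T,U)$. For every $\delta>0$ there are an integer $b$
and an orthogonal matrix $O$ of order $n=bm$ with the following property. If
$G^n$ is i.i.d.\ $\cN(0,1)$ and independent of $T^b$, there are a function
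$\tilde U\in\mathbb{R}^n$ of $(T^b,G^n)$ and functions $M_i$ of
$(T^b,G^{i-1})$ such that:
\begin{enumerate}
\item $(T^b,\tilde U)$ has the same law as $(T^b,OU^b)$;
\item the vector $\hat U$ with entries $\hat U_i=M_i+\sqrt{\nu}\,G_i$ satisfies
\begin{align}\label{eq:innov}
\E\|\hat U-\tilde U\|^2\le n\delta^2,\qquad
\E\|\hat U\|^2\le\E\|\tilde U\|^2 .
\end{align}
\end{enumerate}
For finitely many pairs $(T,U)$ of the same dimension $m$, one choice of $b$
and $O$ serves all of them.
\end{proposition}

\begin{IEEEproof}[Sketch of Proof]
Choose $(b,O)$ to nearly minimize the average mean squared error in
predicting each entry of $OU^b$ from $T^b$ and the earlier entries. Take two
independent copies of this process, delay one of them, and rotate each pair
of simultaneous entries by a fixed angle. The result is another admissible
transformation. Its prediction error is smaller, unless the first rotated
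innovation is useless for estimating the second. Near the minimum this must
be almost the case for most pairs of entries, since the delay is arbitrary.
This forces the innovations to be nearly Gaussian with a common variance.
Rotations preserve entropy, so that variance is $\nu$. The full proof is in
Appendix~\ref{app:innov}.
\end{IEEEproof}

\begin{remark}
The proof also shows that
\begin{align}\label{eq:szego}
\nu(U|T)=\inf_{b,O}\ \frac1n\sum_{i=1}^n
\E\Big[{\rm Var}\big((OU^b)_i\,\big|\,T^b,(OU^b)^{i-1}\big)\Big].
\end{align}
For a stationary Gaussian process, the Kolmogorov--Szeg\H{o} formula equates
the entropy power with the one-step prediction error. By \eqref{eq:szego},
the same holds for every distribution of finite power, provided that the
basis can be chosen.
\end{remark}

Small mean squared errors are harmless in the presence of noise. The next
lemma is a version of the continuity of entropy established by Polyanskiy and
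Wu \cite{PW}.

\begin{lemma}\label{lem:cont}
Let $A,B\in\mathbb{R}^n$ have finite power, and let $Z\sim\cN(0,\eta I)$ be
independent of $(A,B,V)$. If $\E\|A-B\|^2\le n\delta^2$, then
\begin{align}
|h(A+Z|V)-h(B+Z|V)|\le n\Big(\frac{\delta}{\sqrt\eta}
+\frac{\delta^2}{2\eta}\Big).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $e^{-\phi}$ be the conditional density of $B+Z$ given $V$. Then
$\nabla\phi(y)=\E[Z|B+Z=y,V]/\eta$, so that
$\E\|\nabla\phi(B+Z)\|^2\le n/\eta$. Moreover,
$\nabla^2\phi(y)=I/\eta-{\rm Cov}(Z|B+Z=y,V)/\eta^2\preceq I/\eta$. Hence
\begin{align*}
h(A+Z|V)\le\E\phi(A+Z)\le h(B+Z|V)+\E\langle\nabla\phi(B+Z),A-B\rangle
+\frac{n\delta^2}{2\eta}.
\end{align*}
Apply the Cauchy--Schwarz inequality, and then exchange $A$ and $B$.
\end{IEEEproof}

\subsection{State Shaping and Capacity}
Call a triple $(T,X,U)$, with $T$ finite-valued and $X,U\in\mathbb{R}^m$,
\emph{feasible} if $X\leftrightarrow T\leftrightarrow U$ is a Markov chain and
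\begin{align}\label{eq:feasible}
H(T)\le mC_{SR},\quad \E\|X\|^2\le mP,\quad
\E\|U\|^2\le m(P_R+P_S),\quad \nu(U|T)\ge P_S .
\end{align}

\begin{proposition}\label{prop:cap}
The capacity of the relay channel is
\begin{align}\label{eq:cap}
C^G=\Gamma:=\sup\ \frac1m I(T,X;X+U+Z),
\end{align}
where $Z\sim\cN(0,N_0I)$ and the supremum is over all $m$ and all feasible
triples.
\end{proposition}

\begin{IEEEproof}
For the upper bound, take a code of length $n$ and put $U=X_R^n+S^n$. This
vector is a function of $(T,S^n)$, so
$X^n\leftrightarrow T\leftrightarrow U$ is a Markov chain. Since $S_i$ is
independent of $(T,S^{i-1})$, we have $\E U_i^2=\E X_{R,i}^2+P_S$ and
\begin{align}
h(U|T)\ge\sum_{i=1}^n h(U_i|T,S^{i-1})=\frac n2\log(2\pi eP_S).
\end{align}
Thus $(T,X^n,U)$ is feasible. Since $I(W;Y^n)=I(T,X^n;Y^n)$, Fano's
inequality gives $C^G\le\Gamma$. This argument also applies if $P=0$ or
$P_R=0$.

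For achievability, fix a feasible triple and $\delta>0$. Apply
Proposition~\ref{prop:innov} to $(T,U)$. Transmission takes place over $B$
frames of $n=bm$ channel uses each.

\emph{Codebook generation.} For each message and each frame, draw $b$
independent copies $(T^b,X^b)$ of $(T,X)$.

\emph{Encoding.} The source conveys the $T$-part of its codeword to the
relay. In each frame it transmits $OX^b$. The relay draws i.i.d.\ variables
$S_i'\sim\cN(0,\nu-P_S)$. After observing $S_i$, it sets
$G_i=(S_i+S_i')/\sqrt\nu$. At time $i$ of the frame it transmits
\begin{align}\label{eq:relay}
X_{R,i}=M_i(T^b,G^{i-1})+S_i' .
\end{align}
This rule is strictly causal, and $X_{R,i}+S_i=\hat U_i$. By
\eqref{eq:innov} and \eqref{eq:feasible}, the relay power is
$\E\|\hat U\|^2/n-P_S\le P_R$.

\emph{Decoding.} The frames form a memoryless channel with input $(T^b,X^b)$
and output $OX^b+\hat U+Z^n$. The sequence $G^n$ is independent of
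$(T^b,X^b)$. By the Markov condition, $(T^b,X^b,O^{-1}\tilde U)$ therefore
consists of $b$ independent copies of $(T,X,U)$. The noise is rotation
invariant. Applying Lemma~\ref{lem:cont} once without conditioning and once
given $(T^b,X^b)$, we obtain
\begin{align}\label{eq:frame}
\frac1n I(T^b,X^b;OX^b+\hat U+Z^n)\ge\frac1m I(T,X;X+U+Z)
-\frac{2\delta}{\sqrt{N_0}}-\frac{\delta^2}{N_0}.
\end{align}
By the channel coding theorem, the average error probability of the random
code vanishes as $B\to\infty$ at every rate below the right side of
\eqref{eq:frame}.

\emph{Constraints.} Append $\epsilon Bn$ idle channel uses. With probability
tending to one, the source and relay energies are then below
$(1+\epsilon)BnP$ and $(1+\epsilon)BnP_R$. If $C_{SR}>0$, the $T$-part lies,
with probability tending to one, in a fixed typical set of at most
$e^{(1+\epsilon)BnC_{SR}}$ sequences, and the source conveys its index. If
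$C_{SR}=0$, then $T$ is constant. Let a node fall silent when it is about to
exceed its energy, and let an atypical sequence be given a default index.
This changes the error probability by $o(1)$, and the constraints now hold
surely. We may therefore fix a good realization of the codebook and of the
$S_i'$. Letting $\epsilon,\delta\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
The usual limiting expression for $C^G$ is a supremum over causal relay
mappings. In \eqref{eq:cap}, the vector $U$ need not be of that form. For
example, it can be a codeword from an arbitrary codebook plus a weak Gaussian
perturbation. The relay then removes most of the state's local spread and
uses the choice of codeword to carry the displaced entropy. We refer to
\eqref{eq:relay} as \emph{state shaping}. The destination is not required to
decode any description of the state.
\end{remark}

It follows that one can time-share between channels with \emph{different
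state variances}, although the actual state has constant variance.

\begin{corollary}\label{cor:concave}
Fix $N_0$. For finitely many $j$, let $C_j^G$ be the capacity for the
parameters $P_j,P_{R,j},C_{SR,j}\ge0$ and $P_{S,j}>0$. Let $\tau_j>0$ sum to
one, and suppose that
\begin{gather}
\sum_j\tau_jP_j\le P,\qquad \sum_j\tau_jC_{SR,j}\le C_{SR},\nonumber\\
\sum_j\tau_j(P_{R,j}+P_{S,j})\le P_R+P_S,\qquad
\prod_jP_{S,j}^{\tau_j}\ge P_S .\label{eq:mix}
\end{gather}
Then $C^G\ge\sum_j\tau_jC^G_j$. Moreover, $C^G$ is continuous in
$(P,P_R,P_S)\in(0,\infty)^3$.
\end{corollary}
\begin{IEEEproof}
Regard $\Gamma$ as a function of $(P,P_R+P_S,\log P_S,C_{SR})$. Its domain is
convex, and it is finite, non-negative and monotone in each variable.
Concatenating independent feasible triples shows that it satisfies Jensen's
inequality for concave functions with rational weights. A function with this
property that is bounded below is continuous on the interior of its domain.
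The same holds within the face $C_{SR}=0$. Real weights follow by rational
approximation, monotonicity and continuity. Now apply
Proposition~\ref{prop:cap}, using only its upper bound for the $C_j^G$.
\end{IEEEproof}

\section{Equivalence with the Z-Interference Channel}\label{sec:equiv}
The entropy constraint in \eqref{eq:feasible} is the constraint faced by a
transmitter that must deliver a prescribed rate over a nearly noiseless link.
This leads to our main result.

\begin{proposition}\label{prop:equiv}
For all $P,P_R,P_S,N_0>0$ and $C_{SR}\ge0$,
\begin{align}\label{eq:limit}
C^G(P_R,P_S,N_0)=\lim_{\sigma^2\to0}C^Z(\sigma^2).
\end{align}
More precisely, for $0<\sigma^2<N_0$,
\begin{align}
C^Z(\sigma^2)&\le C^G(P_R,P_S+\sigma^2,N_0-\sigma^2)\label{eq:up1}\\
&\le C^G(P_R,P_S,N_0)+\frac12\log\frac{1+\sigma^2/P_S}{1-\sigma^2/N_0},
\label{eq:up2}
\end{align}
and
\begin{align}\label{eq:low}
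C^Z(\sigma^2)\ge
\begin{cases}
C^G(P_R,P_S,N_0), & \text{if } C_{SR}=0,\\
C^G(P_R-\sigma^2,P_S+\sigma^2,N_0), & \text{if } \sigma^2<P_R.
\end{cases}
\end{align}
\end{proposition}

\begin{IEEEproof}
We begin with \eqref{eq:up1}. Fix $\epsilon>0$. By Fano's inequality and the
independence of $W_1$ and $T$, there is a code for \eqref{eq:Z}, of some
length $n$, such that
\begin{align}
h(U^n+Z_1^n|T)-h(Z_1^n)&\ge n\big(\cC(P_S/\sigma^2)-\epsilon\big),\\
I(T,X^n;Y^n)&\ge n\big(C^Z(\sigma^2)-\epsilon\big).
\end{align}
Put $U'=U^n+Z_1^n$. Then $X^n\leftrightarrow T\leftrightarrow U'$ is a Markov
chain, $U'$ has power at most $P_R+P_S+\sigma^2$, and
$\nu(U'|T)\ge e^{-2\epsilon}(P_S+\sigma^2)$. The joint law of $(T,X^n,Y^n)$
is unchanged if $Y^n$ is replaced by $X^n+U'$ plus noise of variance
$N_0-\sigma^2$. Proposition~\ref{prop:cap} now shows that
$C^Z(\sigma^2)-\epsilon$ is at most the capacity of the relay channel with
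this noise variance, state variance $e^{-2\epsilon}(P_S+\sigma^2)$, and
combined relay and state power $P_R+P_S+\sigma^2$. Let $\epsilon\to0$ and use
the continuity in Corollary~\ref{cor:concave}.

For \eqref{eq:up2}, take a triple that is feasible for relay power $P_R$ and
state variance $P_S+\sigma^2$. Multiply $X$, $U$ and the noise by $\sqrt c$,
where $c=P_S/(P_S+\sigma^2)$. The mutual information is unchanged, and the
scaled triple is feasible for $(P_R,P_S)$. Its output $Y'$ contains noise
$Z'$ of variance $N'=c(N_0-\sigma^2)$. Add noise $Z''$ of variance $N_0-N'$.
Since $h(Y')\le h(Y'+Z'')$,
\begin{align}
I(T,X;Y')-I(T,X;Y'+Z'')&\le I(Z'';Y'+Z''|T,X)\nonumber\\
&\le I(Z'';Z'+Z'')=\frac m2\log\frac{N_0}{N'} .
\end{align}
By Proposition~\ref{prop:cap}, this is \eqref{eq:up2}.

For \eqref{eq:low}, take a triple that is feasible for the relay channel on
the right side. Code over $B$ blocks of $m$ symbols. The source draws its
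codewords i.i.d.\ from the law of $(T,X)$ and conveys the $T$-part to the
interferer. The interferer uses Gel'fand--Pinsker binning \cite{GP}. Each of
its messages has a bin of $e^{B(I(U;T)+\epsilon)}$ codewords, drawn i.i.d.\
from the law of $U$. It selects a codeword in the bin with probability
proportional to $\prod_j p(t_j|u_j)$. By the soft-covering lemma \cite{SCP},
the transmitted triple of sequences, averaged over the codebooks, approaches
$B$ independent copies of $(T,X,U)$ in total variation.

At each receiver, the codewords of its incorrect messages are independent of
its output. Hence the source achieves every rate below
$\frac1mI(T,X;X+U+Z)$. As $\epsilon\to0$, the interferer achieves every rate
below
\begin{align}\label{eq:GP}
\frac1m\big[I(U;U+Z_1)-I(U;T)\big]
\ge\frac1m\big[h(U|T)-h(Z_1)\big].
\end{align}
The power and conferencing constraints are enforced as in the proof of
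Proposition~\ref{prop:cap}. In the second case of \eqref{eq:low},
$\nu(U|T)\ge P_S+\sigma^2$, so the right side of \eqref{eq:GP} is at least
$\cC(P_S/\sigma^2)$. In the first case, $T$ is constant and $\nu(U)\ge P_S$.
The left side of \eqref{eq:GP} is then at least $\cC(P_S/\sigma^2)$ by the
entropy power inequality. This proves \eqref{eq:low}.

Finally, \eqref{eq:limit} follows from \eqref{eq:up1}--\eqref{eq:low} and
Corollary~\ref{cor:concave}.
\end{IEEEproof}

The bounds can also be read in the other direction, for an arbitrary weak
Z-interference channel.

\begin{corollary}\label{cor:standard}
Consider the channel $Y_1=X_1+Z_1$, $Y_2=X_2+\sqrt a\,X_1+Z_2$, with unit
noise variances, powers $P_1,P_2>0$, $0<a<1$ and no conferencing. Let
$0<R_1<\cC(P_1)$, and let $R_2^*$ be the largest rate of user~2 when user~1
has rate $R_1$. Put $P=P_2$, $P_S=a(e^{2R_1}-1)$, $P_R=aP_1-P_S$ and
$C_{SR}=0$. Then
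\begin{align}
C^G(P_R,P_S,1)\le R_2^*\le C^G(P_R,P_S+a,1-a).
\end{align}
The two bounds differ by at most $-\frac12\log[(1-a)(1-e^{-2R_1})]$.
\end{corollary}
\begin{IEEEproof}
Apply Proposition~\ref{prop:equiv} with $U=\sqrt a\,X_1$, $N_0=1$ and
$\sigma^2=a$.
\end{IEEEproof}

\begin{remark}
The limit \eqref{eq:limit} does not make the interference weak relative to
the noise: the ratio $(P_R+P_S)/N_0$ stays fixed. In Costa's degraded form of
the Z-interference channel, it is the case in which the first noise variance
is zero. The counterexamples of \cite{Liu} to an extremal inequality
conjectured in \cite{CNNW} are first constructed in this case.
\end{remark}

\section{Special Case: No Message and State Cooperation}\label{sec:special}
Let $C_{SR}=0$. The noisy network coding rate of \cite[Prop.~10]{LSY} is then
maximized by independent inputs and by equating its two remaining bounds.
This gives
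\begin{align}\label{eq:R2}
R_2^G=\cC\Big(\frac{P}{N_0+D}\Big),\qquad
D=\frac{P_S(P+N_0)}{P+P_R+N_0}.
\end{align}

\subsection{Achievable Rate}
\begin{proposition}\label{prop:R3}
If $C_{SR}=0$, then
\begin{align}\label{eq:R3}
C^G\ge R_3^G:=\sup\ \sum_j\tau_j\,\cC\Big(\frac{p_j}{N_0+d_j}\Big).
\end{align}
The supremum is over finitely many weights $\tau_j>0$ that sum to one and
over $p_j\ge0$ and $0<d_j\le q_j$ such that
\begin{align}\label{eq:R3con}
\sum_j\tau_jp_j\le P,\quad \sum_j\tau_jq_j\le P_R+P_S,\quad
\sum_j\tau_j\log\frac{d_j(q_j+p_j+N_0)}{d_j+p_j+N_0}\ge\log P_S .
\end{align}
\end{proposition}
\begin{IEEEproof}
Put $P_j=p_j$, $P_{S,j}=d_j(q_j+p_j+N_0)/(d_j+p_j+N_0)$ and
$P_{R,j}=q_j-P_{S,j}\ge0$. For these parameters, the value of $D$ in
\eqref{eq:R2} is $d_j$. Now apply Corollary~\ref{cor:concave}.
\end{IEEEproof}

\begin{corollary}\label{cor:strict}
If $C_{SR}=0$ and $P_S\ge(P+P_R+N_0)/2$, then $C^G\ge R_3^G>R_2^G$.
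\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:strict}.
\end{IEEEproof}

For $N_0=0$, the rate $R_2^G$ is the capacity \cite[Cor.~3]{LSY}. When
$P_S>(P+P_R)/2$, Corollary~\ref{cor:strict} shows that this fails for
arbitrarily small positive noise. Its condition is not necessary, as the next
example shows.

\begin{example}
Let $P=P_R=P_S=N_0=1$, which is one of the numerical settings of \cite{LSY}.
Then $R_2^G=\frac12\log\frac85$, or $0.3390$ bit. Apply
Corollary~\ref{cor:concave} with two slots. The first has weight $1/3$ and
state variance $4$, and both nodes are silent in it. The second has weight
$2/3$, state variance $1/2$, relay power $1/2$ and source power $3/2$. All
the conditions in \eqref{eq:mix} hold with equality. By \eqref{eq:R2},
$C^G\ge\frac13\log\frac{35}{17}$, or about $0.3473$ bit. The relay moves part
of the entropy of the state into dimensions that the source does not use.
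This is the counterpart of Costa's noiseberg \cite{Costa11}.
\end{example}

\subsection{Relation to Gaussian Han--Kobayashi Coding}
For $0<\sigma^2<P_S$, let ${\cal Z}_\sigma$ be the channel of
Definition~\ref{def:Z} with $C_{SR}=0$ and with $(P_S,N_0)$ replaced by
$(P_S-\sigma^2,N_0+\sigma^2)$. Its Han--Kobayashi region is
\begin{align}
R_1\le I(U;Y_1|Q),\quad R\le I(X;Y|V,Q),\quad
R_1+R\le I(U;Y_1|V,Q)+I(V,X;Y|Q),
\end{align}
where $Q$ is a time-sharing variable and $V$ is the common layer of the
interferer. One corner corresponds to decoding $V$ before $X$ at the
destination. The other is dominated by the rate pair with constant $V$,
because $I(V;Y|X,Q)\le I(V;Y_1|Q)$. Gaussian Han--Kobayashi coding with power
control thus amounts to time sharing among Gaussian superposition codes.

In slot $j$, let the source have power $p_j$. Let the interferer have power
$q_j-\sigma^2$, of which $d_j-\sigma^2$ is private. The source rate is the
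sum in \eqref{eq:R3}. The interferer's rate is
\begin{align}
\sum_j\tau_j\Big[\frac12\log\frac{d_j}{\sigma^2}
+\cC\Big(\frac{q_j-d_j}{d_j+p_j+N_0}\Big)\Big],
\end{align}
and it must be at least $\frac12\log(P_S/\sigma^2)$. This is the last
condition in \eqref{eq:R3con}. Hence the best source rate of Gaussian
Han--Kobayashi coding on ${\cal Z}_\sigma$ is \eqref{eq:R3} with the added
restriction $d_j\ge\sigma^2$.

\begin{corollary}\label{cor:HK}
Let $C_{SR}=0$.
\begin{enumerate}
\item If $C^G>R_3^G$, then Gaussian Han--Kobayashi coding with power control
is strictly suboptimal on ${\cal Z}_\sigma$ for all sufficiently small
$\sigma^2$.
\item If $C^G=R_3^G$ and the supremum in \eqref{eq:R3} is attained at
$(\tau_j,p_j,d_j,q_j)$, then such coding attains the largest source rate on
${\cal Z}_\sigma$, at the prescribed interferer rate, for every
$\sigma^2<\min(P_S,\min_jd_j)$.
\end{enumerate}
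\end{corollary}
\begin{IEEEproof}
Apply Proposition~\ref{prop:equiv} with $(P_S-\sigma^2,N_0+\sigma^2)$ in
place of $(P_S,N_0)$. The largest source rate on ${\cal Z}_\sigma$ is at most
$C^G$, and at least
$C^G-\frac12\log[(1+\sigma^2/N_0)/(1-\sigma^2/P_S)]$. The lower bound gives
the first claim, and the upper bound gives the second.
\end{IEEEproof}

\begin{remark}
If Gaussian Han--Kobayashi coding with power control is optimal for all weak
Z-interference channels, then $C^G=R_3^G$ for all parameters with $C_{SR}=0$.
Conversely, a proof that noisy network coding is optimal at a single point
with $C_{SR}=0$ and $P,P_R,P_S,N_0>0$ determines a boundary point of the
capacity region for a whole family of Z-interference channels.
\end{remark}

\section{Networks with Independent States}\label{sec:network}
Since one rotation can serve several signals, state shaping is not limited to
one informed node. Consider $K$ transmitters and finitely many receivers
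\begin{align}\label{eq:net}
Y_{l,i}=\sum_{k=1}^K g_{lk}(X_{k,i}+S_{k,i})+Z_{l,i},
\end{align}
with fixed gains $g_{lk}$. The states and noises are independent i.i.d.\
zero-mean Gaussian sequences with positive variances $P_{S,k}$ and $N_l$.
Transmitter $k$ has power $P_k>0$ and knows only its own message and,
strictly causally, its own state. The messages are independent, and message
$k$ is required by a nonempty set ${\cal D}_k$ of receivers. With one
receiver, this is the Gaussian case of the MAC with independent states of
\cite{LS2,LSYmac}.

\begin{proposition}
The capacity region of \eqref{eq:net} is the closure of the set of rate
tuples that satisfy
\begin{align}
R_k\le\min_{l\in{\cal D}_k}\frac1m
I\Big(T_k;\sum_{j}g_{lj}U_j+Z_l\Big),\qquad k=1,\ldots,K,
\end{align}
for some $m$ and some independent pairs $(T_k,U_k)$, with $T_k$ finite-valued
and $U_k\in\mathbb{R}^m$, such that $\E\|U_k\|^2\le m(P_k+P_{S,k})$ and
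$\nu(U_k|T_k)\ge P_{S,k}$.
\end{proposition}
\begin{IEEEproof}
For the converse, let $T_k$ be message $k$, put $U_k=X_k^n+S_k^n$, and argue
as for Proposition~\ref{prop:cap}. For achievability, apply
Proposition~\ref{prop:innov} to all $K$ pairs with a common $(b,O)$. Each
transmitter applies \eqref{eq:relay} to its own state. The frames form a
memoryless network with inputs $T_k^b$. Use independent random codes, and let
each receiver decode each required message while treating the others as
noise. At receiver $l$, replacing every $\hat U_k$ by $\tilde U_k$ changes
the output by at most $n\delta^2(\sum_k|g_{lk}|)^2$ in mean square. By
Lemma~\ref{lem:cont}, the loss in rate vanishes as $\delta\to0$. The power
constraints are enforced as before.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For the noisy Gaussian relay channel without a relay-to-source link, strict
causality limits the relay only through the power and the entropy of the sum
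of its input and the state. The capacity is therefore a limit of
Z-interference channel capacities, and bounds pass between the two problems
in both directions. Without conferencing, this gives a single-letter rate
that can strictly exceed the noisy network coding rate of \cite{LSY}, and
that is the capacity if Gaussian Han--Kobayashi coding with power control is
optimal for the Z-interference channel. We have not settled that hypothesis.
The equivalence also does not cover $C_{RS}>0$, where the source input can
depend on the state and the Markov chain in Proposition~\ref{prop:cap} fails.

\appendices
\section{Proof of Proposition~\ref{prop:innov}}\label{app:innov}
For a given $(b,O)$, put $\tilde U=OU^b$ and let $\cF_i$ be the
$\sigma$-field generated by $(T^b,\tilde U^i)$. Define
\begin{align}
M_i=\E[\tilde U_i|\cF_{i-1}],\qquad A_i=\tilde U_i-M_i,\qquad
\Delta(b,O)=\frac1n\sum_{i=1}^n\E A_i^2 .
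\end{align}
The chain rule, the maximum entropy bound and Jensen's inequality give
$b\,h(U|T)=h(\tilde U|T^b)\le\frac n2\log(2\pi e\Delta(b,O))$. Hence
\begin{align}\label{eq:DeltaNu}
\Delta(b,O)\ge\nu .
\end{align}

Let ${\cal P}$ be the space of zero-mean laws on $\mathbb{R}$ with finite
variance, with the quadratic Wasserstein metric $W_2$. This space is complete
and separable. A set of laws in it whose second-moment tails vanish uniformly
is relatively compact \cite[Ch.~6]{Villani}. Let $\mu_i$ be the conditional
law of $A_i$ given $\cF_{i-1}$. Let $\mu=\mu_J$, where $J$ is uniform on
$[1:n]$ and independent of everything else. Thus $\mu$ is a random element of
${\cal P}$.

For $\alpha,\beta\in{\cal P}$, take independent $A\sim\alpha$ and
$A'\sim\beta$, and define
\begin{align}
V=\frac{4A+3A'}5,\qquad V'=\frac{4A'-3A}5,\qquad
\rho(\alpha,\beta)=\E\big[(\E[V'|V])^2\big].
\end{align}
We have $\rho=\sup_g\E[2V'g(V)-g(V)^2]$, where $g$ ranges over the bounded
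continuous functions. Each of these expectations is continuous in
$(\alpha,\beta)$. Hence $\rho$ is lower semicontinuous.

\emph{Step 1: Combining two copies.} Let $\tilde U'$ be an independent copy
of $\tilde U$, with its own side information, fields $\cF'_i$ and laws
$\mu_i'$. Fix an integer $s$ with $|s|<n$. Form a sequence of length $2n$ in
rounds indexed by increasing integers $t$. Round $t$ involves $\tilde U_t$ if
$t\in[1:n]$, and $\tilde U'_{t+s}$ if $t+s\in[1:n]$. A round with one entry
outputs it unchanged. A round with two entries outputs
\begin{align}
\frac{4\tilde U_t+3\tilde U'_{t+s}}5\quad\text{and then}\quad
\frac{4\tilde U'_{t+s}-3\tilde U_t}5 .
\end{align}
This defines an orthogonal transformation $O_s$ of $2b$ copies of $U$.

The side information and the outputs before round $t$ generate
$\cF_{t-1}\vee\cF'_{t+s-1}$, with the indices truncated to $[0:n]$. Given
this field, the innovations of the entries in round $t$ are independent, with
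laws $\mu_t$ and $\mu'_{t+s}$. In a round with one entry, the prediction
error is unchanged. In a round with two entries, the rotation preserves the
sum of the conditional variances, and the first output is then available for
predicting the second. The total prediction error therefore falls by
$\E\rho(\mu_t,\mu'_{t+s})$. Every pair of indices occurs for exactly one of
the $2n-1$ values of $s$. Consequently,
\begin{align}\label{eq:drop}
\frac1{2n-1}\sum_{|s|<n}\Delta(2b,O_s)
&=\Delta(b,O)-\frac{1}{2n(2n-1)}\sum_{i,j=1}^n\E\rho(\mu_i,\mu_j')\nonumber\\
&\le\Delta(b,O)-\frac14\E\rho(\mu,\mu'),
\end{align}
where $\mu'$ is an independent copy of $\mu$.

Take a sequence of pairs $(b,O)$ along which $\Delta$ tends to its infimum.
By \eqref{eq:drop},
\begin{align}\label{eq:rho0}
\E\rho(\mu,\mu')\to0 .
\end{align}
If several pairs $(T,U)$ are given, minimize the sum of their errors instead.
The matrices $O_s$ do not depend on the pair, so summing \eqref{eq:drop}
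gives \eqref{eq:rho0} for all of them along one sequence. The remaining steps
apply to each pair separately.

\emph{Step 2: Compactness.} Subtracting the mean of $U$ does not change the
$A_i$, so assume in this step that $\E U=0$. Given $\eta>0$, truncate and
recenter to write $U=U^{(1)}+U^{(2)}$, where both terms have zero mean,
$\|U^{(1)}\|\le\kappa$ for some $\kappa$, and $\E\|U^{(2)}\|^2\le\eta$. Each
$\tilde U_i$ has the form $\sum_j\langle o_j,U_j\rangle$ with
$\sum_j\|o_j\|^2=1$. It is therefore the sum of a variable with fourth moment
at most $3\kappa^4$ and a variable with second moment at most $\eta$. After
conditional means are subtracted, the same holds for $A_i$ with $48\kappa^4$
in place of $3\kappa^4$. Thus, for every event $E$,
\begin{align}
\E[A_i^2\,{\bf 1}_E]\le14\kappa^2\sqrt{\Pr(E)}+2\eta .
\end{align}
It follows that the variables $A_i^2$, over all $(b,O,i)$, are uniformly
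integrable. So are the random variances $\int x^2\,d\mu$.

Choose $r_l$, $l\ge1$, such that $\E\int_{|x|>r_l}x^2\,d\mu\le4^{-l}$ for all
$(b,O)$. By Markov's inequality, with probability at least $1-\epsilon$ we
have $\int_{|x|>r_l}x^2\,d\mu\le2^{-l}/\epsilon$ for all $l$. These
conditions define a relatively compact subset of ${\cal P}$. By Prokhorov's
theorem, we may pass to a subsequence along which the law of $\mu$ converges
weakly to a probability measure $\Lambda$ on ${\cal P}$.

\emph{Step 3: The limit is a single Gaussian law.} By \eqref{eq:rho0} and
lower semicontinuity, $\iint\rho\,d\Lambda\,d\Lambda=0$. The set
$\{\rho>0\}$ is open and has measure zero. Hence $\rho(\alpha,\beta)=0$ for
all $\alpha,\beta$ in the support of $\Lambda$, including $\alpha=\beta$.

Let $\alpha$ in the support have variance $v$ and characteristic function
$\varphi$. From $\rho(\alpha,\alpha)=0$ we get
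$\E[(4A'-3A)e^{{\rm i}t(4A+3A')}]=0$, that is,
\begin{align}
4\varphi(4t)\varphi'(3t)=3\varphi'(4t)\varphi(3t).
\end{align}
On a punctured neighborhood of zero, the function
$\chi(t)=\varphi'(t)/(t\varphi(t))$ thus satisfies $\chi(t)=\chi(3t/4)$.
Since $\chi(t)\to-v$ as $t\to0$, it equals $-v$ there. Hence
$\varphi(t)=e^{-vt^2/2}$ near zero. So $\alpha$ has the moments of
$\cN(0,v)$, and $\alpha=\cN(0,v)$.

If $\cN(0,v)$ and $\cN(0,v')$ are both in the support, then
$0=\E[VV']=12(v'-v)/25$. Therefore $\Lambda$ is concentrated on one law
$\cN(0,v)$ with $v\ge0$. By uniform integrability,
\begin{align}\label{eq:W2}
\Delta(b,O)\to v,\qquad
\frac1n\sum_{i=1}^n\E W_2^2\big(\mu_i,\cN(0,v)\big)\to0 .
\end{align}

\emph{Step 4: Sequential coupling.} Both $M_i$ and $\mu_i$ are functions of
$(T^b,\tilde U^{i-1})$. Given $T^b$ and $G^n$, generate $\tilde U$
recursively by
\begin{align}
\tilde U_i=M_i+F_{\mu_i}^{-1}\big(\Phi(G_i)\big),
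\end{align}
where $F_{\mu_i}^{-1}$ is the quantile function of $\mu_i$ and $\Phi$ is the
standard normal distribution function. Then $(T^b,\tilde U)$ has the required
law, and $M_i$ is a function of $(T^b,G^{i-1})$. Put
$\hat U_i=M_i+\sqrt v\,G_i$. The quantile coupling attains $W_2$ on the real
line, so \eqref{eq:W2} gives
\begin{align}\label{eq:close}
\frac1n\E\|\hat U-\tilde U\|^2\to0 .
\end{align}

\emph{Step 5: The variance is $\nu$.} By \eqref{eq:DeltaNu} and
\eqref{eq:W2}, $v\ge\nu$. For the reverse inequality, add noise of variance
$\eta>0$. Then
\begin{align}
h(\hat U+Z^n|T^b)\ge\sum_{i=1}^nh(\hat U_i+Z_i|T^b,G^{i-1},Z^{i-1})
=\frac n2\log\big(2\pi e(v+\eta)\big).
\end{align}
By rotation invariance, $h(\tilde U+Z^n|T^b)=b\,h(U+Z^m|T)$.
Lemma~\ref{lem:cont} and \eqref{eq:close} now give $\nu(U+Z^m|T)\ge v+\eta$.
Lower semicontinuity of the relative entropy with respect to a Gaussian law
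gives $\limsup_{\eta\to0}h(U+Z^m|T)\le h(U|T)$. Hence $v=\nu$, which also
proves \eqref{eq:szego}. Finally, by \eqref{eq:DeltaNu},
\begin{align}
\E\|\hat U\|^2=\sum_{i=1}^n\E M_i^2+n\nu
=\E\|\tilde U\|^2-n\Delta(b,O)+n\nu\le\E\|\tilde U\|^2 .
\end{align}
Together with \eqref{eq:close}, this establishes \eqref{eq:innov}.

\section{Proof of Corollary~\ref{cor:strict}}\label{app:strict}
Put $\Sigma=P+P_R+P_S+N_0$ and
\begin{align}
x=\frac{P}{N_0+D},\qquad y=\frac{P+N_0}{D}=\frac{P+P_R+N_0}{P_S},
\end{align}
so that $0<x<y\le2$ and $\Sigma/P_S=1+y$. Define
\begin{align}
f(p,d)=\log\Big(1+\frac p{N_0+d}\Big),\qquad
g(p,d,q)=\log\frac{d(q+p+N_0)}{d+p+N_0}.
\end{align}

Use two slots in \eqref{eq:R3}. The first has weight $\tau$, $p_1=0$ and
$d_1=q_1=\Sigma$. The second has weight $1-\tau$, $p_2=P/(1-\tau)$ and
$q_2=(P_R+P_S-\tau\Sigma)/(1-\tau)$. Its parameter $d_2$ is defined by
\begin{align}\label{eq:implicit}
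\tau\log\Sigma+(1-\tau)g(p_2,d_2,q_2)=\log P_S .
\end{align}
At $\tau=0$ the solution is $d_2=D<q_2$, and $\partial g/\partial d>0$. By
the implicit function theorem, \eqref{eq:implicit} has a smooth admissible
solution for small $\tau$. The resulting rate
$R(\tau)=\frac12(1-\tau)f(p_2,d_2)$ satisfies $R(0)=R_2^G$.

At $\tau=0$ we have $p_2'=P$, $q_2'=-(P+N_0)$ and
$(\partial f/\partial d)/(\partial g/\partial d)=-x/y$. Differentiating
\eqref{eq:implicit} and eliminating $d_2'$ gives
\begin{align}
2R'(0)=-\log(1+x)+\frac{x}{1+x}
+\frac xy\Big[\log(1+y)-\frac{x}{1+x}-\frac{N_0}{\Sigma}\Big].
\end{align}
Moreover,
\begin{align}
\frac{N_0}{\Sigma}<\frac{N_0}{D+P+N_0}=\frac y{1+y}-\frac x{1+x}.
\end{align}
Hence $2R'(0)>x[\psi(y)-\psi(x)]$, where
$\psi(u)=[\log(1+u)-u/(1+u)]/u$.

With $w=u/(1+u)$, the derivative $\psi'(u)$ has the sign of
$w+w^2+\log(1-w)$. This function vanishes at $w=0$, increases on $(0,1/2)$
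and decreases thereafter. At $w=2/3$ it equals $10/9-\log3>0$. So $\psi$ is
increasing on $(0,2]$, and $R'(0)>0$. Therefore $R_3^G>R_2^G$.

\end{document}
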